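# Optimal Weight-Oblivious Codes for Near Neighbor Search with Bounded Weight Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-oblivious Near Neighbor Search (NNS) asks for one index that serves weighted square Euclidean distances whose weights arrive with the query. We determine how small such an index can be. Consider $(1+\varepsilon)$-approximate search at a fixed radius among $n$ objects in $\mathbb{R}^d$, with weights in $[1,\kappa]$, $\kappa\ge2$, $\varepsilon\le1/10$, and free shared randomness. Let $k=\kappa\varepsilon^{-2}\ln n$, and let $d$ exceed a large constant multiple of $k$. We show that $\Theta(k\ln(d/k))$ bits per object are necessary and sufficient. The lower bound holds for every index, including data-dependent ones. The upper bound is attained by a data-independent hash code, which works on all of $\mathbb{R}^d$ but is not computationally efficient. In contrast, data-independent linear maps need $\Omega(k\ln^2(d/k))$ dimensions, and this is tight for $d\ge k^2$. Thus, as $d/k$ grows, the best code uses asymptotically fewer bits than the best linear map uses real numbers.

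## 1. Introduction

This paper concerns the memory needed for similarity search when each query chooses its own distance. For an object $o$, a query $q$ and a weight vector $w$ in $\mathbb{R}^d$, let

$$d_w(o,q)=\sum_{i=1}^d w_i(o_i-q_i)^2. \tag{1}$$

An index is *weight-oblivious* if it is built before $w$ is known. Such an index lets the users of a recommender system emphasize different features, and lets a classifier be tuned without rebuilding anything.

Lei et al. (2019) introduced the weight-oblivious schemes SL-ALSH and S2-ALSH, based on Asymmetric Locality-Sensitive Hashing (ALSH). They confine the data to a box, lift it to $\mathbb{R}^{2d}$, and rank objects by comparing $K$ hash values with those of the query. They also prove that no ALSH family exists on all of $\mathbb{R}^d$ for unrestricted weights. Hu & Li (2021) treat the Manhattan distance similarly. We ask how far these schemes can be compressed if any transformation, hash function and ranking rule may be used. We focus on weights in $[1,\kappa]$, where ignoring the weights already gives approximation about $\kappa$. The question is what it costs to do better.

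For fixed weights, $O(\varepsilon^{-2}\ln n)$ dimensions suffice (Johnson & Lindenstrauss, 1984). At a fixed radius, the same number of bits suffices (Kushilevitz et al., 2000), and Indyk & Wagner (2018) give nearly tight bounds on the size of a whole index. For query-time weights, Moretti et al. (2025) give a linear map whose dimension bound grows with $\sum_iw_i^2$. As they note, it gives no worst-case reduction when all weights are comparable.

Streaming algorithms do better. Braverman et al. (2018) estimate the norm of any subset of coordinates, with additive error, in polylogarithmic space. One can also estimate $d_w$ from $O(k)$ coordinates sampled in proportion to $(o_i-q_i)^2$, where $k=\kappa\varepsilon^{-2}\ln n$. With the $L_2$ sampler of Jayaram & Woodruff (2018), this takes $O(k\ln^3d)$ bits per object for polynomially bounded integer inputs. We know of no earlier lower bound for this search problem that captures the dependence on $\kappa$ and $d$.

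We give matching bounds for $\kappa\ge2$, $\varepsilon\le1/10$ and $d\ge Ck$, where $C$ is a large constant. Firstly, every index needs $\Omega(k\ln(d/k))$ bits per object, and every data-independent linear map needs $\Omega(k\ln^2(d/k))$ dimensions (Sect. 3). Secondly, a transformation based on triangular noise gives a code with $O(k\ln(d/k))$ bits per object. This is a result about size only, since we have no polynomial time encoder or decoder for the code. A polynomial time linear sketch, built from known sampling ideas, shows that the second lower bound is also tight for $d\ge k^2$. Finally, for fixed $\kappa$ and $d$ at least a large multiple of $\ln^2n$, the factors $\ln d$ and $\ln^2d$ are paid in full at every fixed approximation below $\kappa$, and both vanish above $\kappa$ (Sect. 4).

## 2. Preliminaries

We first fix the model and then recall some standard inequalities.

### 2.1. Weight-Oblivious Indexes

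The preprocessing and query algorithms share a random seed $\omega$. It is independent of the input and is not counted in the size. By rescaling, we take the search radius to be 1.

**Definition 1** ($(c,\kappa)$-NNS). *An index $M$ is a function of $\omega$ and a dataset $D=(o_1,\dots,o_n)$ in $\mathbb{R}^d$. The query algorithm sees only $(M,\omega,q,w)$. The index solves $(c,\kappa)$-NNS if, for every $D$, $q\in\mathbb{R}^d$ and $w\in[1,\kappa]^d$ with $\min_a d_w(o_a,q)\le1$, this algorithm returns a label $a$ with $d_w(o_a,q)\le c$ with probability at least $2/3$.*

**Definition 2** (Codes and linear sketches). *A $K$-bit code is an index $(h(o_1),\dots,h(o_n))$ with $h:\mathbb{R}^d\to\{0,1\}^K$. An $m$-dimensional linear sketch is an index $(Ao_1,\dots,Ao_n)$ with $A\in\mathbb{R}^{m\times d}$, stored exactly. Both $h$ and $A$ depend only on $\omega$.*

Throughout, $n\ge16$, $d\ge2$, and

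$$c=1+\varepsilon,\qquad k=\kappa\varepsilon^{-2}\ln n. \tag{2}$$

Our lower bounds cover two settings.

- **Setting A:** $\kappa\ge2$ and $0<\varepsilon\le1/10$. All constants are absolute.
- **Setting B:** $1<c<\kappa$. Constants may depend on $c$ and $\kappa$.

### 2.2. Probabilistic Tools

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Sect. 2.8).

**Fact 1.** *Let $X$ be a sum of independent variables $X_i$ with $\sum_i\mathbb{E}|X_i|^r\le\frac{r!}{2}vb^{r-2}$ for all integers $r\ge2$. Then $\Pr[|X-\mathbb{E}X|\ge t]\le2\exp(-t^2/(2v+2bt))$.*

Information is measured in nats. Let $\mathrm{kl}(x\|y)$ be the relative entropy between Bernoulli distributions with means $x$ and $y$.

**Fact 2.** *For $x\in[0,1]$ and $y\in(0,1)$, we have $x\ln(x/y)-x\le\mathrm{kl}(x\|y)\le\frac{(x-y)^2}{y(1-y)}$.*

The left inequality follows from $(1-x)\ln(1-x)\ge-x$, and the right one from $\ln t\le t-1$.

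## 3. No Smaller Index over $\mathbb{R}^d$

We begin by observing that the query itself cannot be compressed when $c<\kappa$. Suppose $(q,w)$ is replaced by a $K$-bit signature computed without seeing $D$, as in the ranking procedure of S2-ALSH. Put $q=0$, and encode $\lfloor d/2\rfloor$ random bits by setting each pair $(w_{2i-1},w_{2i})$ to $(1,\kappa)$ or $(\kappa,1)$. Let the dataset consist of the basis vectors $e_{2i-1},e_{2i}$ and some remote objects. Then the answer reveals bit $i$ with probability at least $2/3$. This holds for every $i$, so Fano's inequality gives $K=\Omega(d)$, as in the standard indexing argument. This is why Definition 1 gives the query algorithm all of $(q,w)$.

### 3.1. A Planted Instance

Our objects are sparse vectors plus Gaussian noise, as in the sketching lower bounds of Price & Woodruff (2011) and Andoni et al. (2013). The near neighbor is planted through the weights alone.

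We choose $0<\Delta\le p<1$ and $\gamma,\eta\in(0,1]$ such that, with $\mu=1+(\kappa-1)p$ and $R=(1+\gamma+\eta)\mu-(\kappa-1)\Delta$,

$$cR<(1+\gamma-\eta)\mu. \tag{3}$$

In Setting A, take $p=1/\kappa$, $\Delta=5\varepsilon/(\kappa-1)$, $\gamma=1$ and $\eta=\varepsilon/4$. The left side of (3) minus the right side is $\varepsilon\mu(5/2+\varepsilon/4)-5\varepsilon(1+\varepsilon)$, which is negative because $\mu<2$.

In Setting B, choose $p$ so that $\mu=(c+\kappa)/2$, and take $\Delta=p$ and $\gamma=\eta$. Then (3) reads $c(1+2\eta\mu)<\mu$, which holds for a small constant $\eta$.

In both settings, $\gamma$ is a constant, $\eta=\Omega(\varepsilon)$, and

$$\chi:=\frac{\Delta^2}{p(1-p)}=O(\varepsilon^2/\kappa). \tag{4}$$

In Setting A, specifically, $\chi=25\varepsilon^2\kappa^2/(\kappa-1)^3\le200\varepsilon^2/\kappa$.

Fix a sparsity $N$ with $\beta:=N/d\le\min\{1/2,1-p\}$. Take independent variables $\xi_{a,i}\sim\mathrm{Bernoulli}(\beta)$ and $g_{a,i}\sim\mathcal N(0,1)$, and set

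$$o_{a,i}=\frac{\xi_{a,i}}{\sqrt N}+\sqrt{\frac\gamma d}\,g_{a,i},\qquad q=0. \tag{5}$$

Choose an independent uniform label $a^*$. Using a fresh coin for each $i$, let $w_i=\kappa$ with probability

$$p-\Delta\,\frac{\xi_{a^*,i}-\beta}{1-\beta}, \tag{6}$$

and let $w_i=1$ otherwise. The quantity (6) has mean $p$ and lies in $[0,p/(1-\beta)]\subseteq[0,1]$. We use search radius $R$, which is equivalent to dividing all objects by $\sqrt R$.

**Lemma 1.** *There is a constant $C_0$ such that, if $C_0k\le N\le d/C_0$, then with probability at least $5/6$ we have $d_w(o_{a^*},q)\le R$ and $d_w(o_a,q)>cR$ for all $a\ne a^*$.*

*Proof.* Take $C_0$ large enough that the condition on $\beta$ holds. Condition on $a^*$ and fix $a$. The terms $X_i=w_io_{a,i}^2$ are independent. Their sum has mean $(1+\gamma)\mu$ if $a\ne a^*$, and mean $(1+\gamma)\mu-(\kappa-1)\Delta$ if $a=a^*$.

For integers $r\ge2$,

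$$\mathbb{E}[w_i^r\mid o_{a,i}]\le2\mu\kappa^{r-1},\qquad o_{a,i}^{2r}\le4^r\left(\xi_{a,i}N^{-r}+g_{a,i}^{2r}d^{-r}\right).$$

Since $\mathbb{E}g_{a,i}^{2r}\le2^rr!$ and $N\le d$, we obtain

$$\sum_i\mathbb{E}X_i^r\le4\mu\,8^r\,r!\,(\kappa/N)^{r-1}.$$

Apply Fact 1 with $v=512\mu\kappa/N$ and $b=8\kappa/N$. A deviation of at least $\eta\mu$ has probability at most $2\exp(-\eta^2N/(1040\kappa))$, which is at most $1/(6n)$ for large $C_0$. A union bound and (3) finish the proof. □

The next lemma says that a successful index must locate about $k$ of the spikes $\xi_{a,i}=1$ of a typical object.

**Lemma 2.** *Suppose $M$ solves $(c,\kappa)$-NNS and $C_0k\le N\le d/C_0$. For each $(a,i)$, let $Z_{a,i}$ be a function of $(\omega,\xi,g)$ that determines $\omega$, $M$ and $\xi_{a,1},\dots,\xi_{a,i-1}$. Put $\pi_{a,i}=\Pr[\xi_{a,i}=1\mid Z_{a,i}]$. Then, for a constant $c_0>0$,*

$$\frac1n\sum_{a,i}\mathbb{E}\pi_{a,i}^2\ge c_0k. \tag{7}$$

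*Proof.* By Lemma 1, the query algorithm returns $a^*$ with probability at least $5/9$. Since $a^*$ is independent of $(M,\omega)$, Fano's inequality gives

$$I(a^*;w\mid M,\omega)\ge\tfrac12\ln n-\ln2\ge\tfrac14\ln n.$$

Let $\mathcal W$ be the product distribution on $\{1,\kappa\}^d$ in which $\kappa$ has probability $p$. Mutual information is at most the average relative entropy to any fixed distribution, so

$$I(a^*;w\mid M,\omega)\le\frac1n\sum_a\mathbb{E}\,\mathrm{KL}\big(\mathrm{Law}(w\mid M,\omega,a^*=a)\,\big\|\,\mathcal W\big).$$

Expand each relative entropy by the chain rule over $i$. By convexity, conditioning the $i$th term further on $Z_{a,i}$ can only increase its expectation. Given $Z_{a,i}$ and $a^*=a$, the weights $w_1,\dots,w_{i-1}$ depend only on their fresh coins. Hence the conditional probability of $w_i=\kappa$ is $p-\Delta(\pi_{a,i}-\beta)/(1-\beta)$.

By Fact 2, the $i$th term is therefore at most $4\chi\,\mathbb{E}(\pi_{a,i}-\beta)^2$. This is at most $4\chi\,\mathbb{E}\pi_{a,i}^2$, because $\mathbb{E}\pi_{a,i}=\beta$. So the left side of (7) is at least $\ln n/(16\chi)$, and (4) completes the proof. □

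### 3.2. Arbitrary Indexes

Locating a spike costs about $\ln(1/\beta)$ nats. This leads to our first theorem.

**Theorem 1.** *In Settings A and B, there is a constant $C$ such that, for $d\ge Ck$, every $S$-bit index for $(c,\kappa)$-NNS has $S=\Omega(nk\ln(d/k))$.*

*Proof.* Take $N=C_0k$. Let $Z_{a,i}$ consist of $\omega$, $M$ and all entries of $\xi$ that precede $(a,i)$ lexicographically. By the chain rule,

$$\sum_{a,i}\mathbb{E}\,\mathrm{kl}(\pi_{a,i}\|\beta)=I(\xi;M\mid\omega)\le S\ln2.$$

For large $C$ we have $\beta\le e^{-4}$. If $\pi>\sqrt\beta$, Fact 2 then gives $\mathrm{kl}(\pi\|\beta)\ge\frac\pi4\ln(1/\beta)$. Thus every $\pi\in[0,1]$ satisfies

$$\pi^2\le\sqrt\beta\,\pi+\frac{4\,\mathrm{kl}(\pi\|\beta)}{\ln(1/\beta)}.$$

Substituting into (7) yields

$$c_0k\le\sqrt\beta\,C_0k+\frac{4S\ln2}{n\ln(1/\beta)}.$$

For large $C$, the first term on the right is at most $c_0k/2$, and $\ln(1/\beta)\ge\frac12\ln(d/k)$. The theorem follows. □

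### 3.3. Linear Sketches

A linear sketch is chosen before the sparsity $N$ is known. We show that it pays separately for each of $\Omega(\ln(d/k))$ values of $N$.

**Theorem 2.** *In Settings A and B, there is a constant $C$ such that, for $d\ge Ck$, every $m$-dimensional linear sketch for $(c,\kappa)$-NNS has $m=\Omega(k\ln^2(d/k))$.*

*Proof.* Replacing the rows of $A$ by an orthonormal basis of their span preserves all information. After this replacement, let $u_i$ be column $i$ and let $\ell_i=\|u_i\|_2^2$. Then $\sum_i\ell_i\le m$.

Let $Z_{a,i}$ consist of $\omega$, $M$ and all entries of $\xi$ except $\xi_{a,i}$. After subtracting the known spikes from $Ao_a$, the only evidence about $\xi_{a,i}$ is

$$\frac{\xi_{a,i}}{\sqrt N}\,u_i+\sqrt{\frac\gamma d}\,Ag_a.$$

Fix $\omega$. Then $Ag_a$ is a standard Gaussian vector. Hence the likelihood ratio $\Lambda$ of $\xi_{a,i}=1$ against $\xi_{a,i}=0$ satisfies $\mathbb{E}[\Lambda\mid\xi_{a,i}=1]=e^{\ell_i/(\gamma\beta)}$. Bayes' rule gives $\pi_{a,i}\le\min\{1,2\beta\Lambda\}$. Therefore

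$$\mathbb{E}[\pi_{a,i}^2\mid\omega]=\mathbb{E}[\pi_{a,i}\xi_{a,i}\mid\omega]\le\beta\min\left\{1,\,2\beta e^{\ell_i/(\gamma\beta)}\right\}.$$

This is at most $2\beta^{3/2}$ unless $\ell_i>\frac{\gamma\beta}2\ln\frac1\beta$. Lemma 2 now gives

$$c_0k\le2d\beta^{3/2}+\mathbb{E}\sum_i\beta\,\mathbf 1\!\left[\beta<\frac{2\ell_i}{\gamma\ln(1/\beta)}\right]. \tag{8}$$

Put $F=d/(C_0k)$, and let $\beta$ range over the powers of $1/2$ in $[F^{-1},F^{-3/4}]$. For large $C$, there are at least $\frac14\ln F$ such values, and each meets the conditions of Lemma 2. Each also satisfies

$$2d\beta^{3/2}\le2C_0kF^{-1/8}\le c_0k/2.$$

The distribution of $A$ does not depend on $\beta$, so we may add the inequalities (8) under one expectation. For fixed $A$ and $i$, the contributing values of $\beta$ are distinct powers of $1/2$ below $8\ell_i/(3\gamma\ln F)$. Their sum is at most $6\ell_i/(\gamma\ln F)$. We conclude that

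$$\frac{\ln F}4\cdot\frac{c_0k}2\le\frac{6m}{\gamma\ln F},$$

which is the claimed bound. □

## 4. Matching Methods

### 4.1. Triangular Transformation

Let $\varphi(v)=\max\{1-|v|,0\}$ be the triangular density. We transform an object $o$ into $Y=o+V$, where the coordinates of $V$ are independent with density $\varphi$. The query estimates $d_w(o,q)$ by

$$\sum_iw_i\,\psi(Y_i-q_i),\qquad\text{where }\psi(y)=\lfloor y\rfloor(\lfloor y\rfloor+1). \tag{9}$$

The intuition is that a small displacement $z$ pushes triangular noise outside its support with probability $z^2/2$. Noise of a single width therefore samples small coordinates of every magnitude at the correct rate, which avoids the separate payments in Theorem 2.

The first identity below is a form of the classical fact that triangular dither makes the variance of quantization error independent of the signal (Gray & Stockham, 1993).

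**Lemma 3.** *Let $V$ have density $\varphi$. For all $z\in\mathbb{R}$ and $|s|\le1/2$,*

$$\mathbb{E}\psi(z+V)=z^2,\qquad\mathbb{E}e^{s(\psi(z+V)-z^2)}\le e^{13s^2z^2}.$$

*Proof.* Write $V=U-U'$, with $U,U'$ independent and uniform on $[0,1]$. If $y$ has fractional part $x$, direct calculation gives $\mathbb{E}\psi(y+U)=y(y+1)+x(1-x)$. For $y=z-U'$, these two terms have means $z^2-1/6$ and $1/6$.

If $|z|\le1$, then $\psi(z+V)\in\{0,2\}$ almost surely, so it is twice a Bernoulli variable of mean $z^2/2$. The moment generating function in the lemma is then at most $\exp(\frac{z^2}2(e^{2s}-1-2s))\le e^{2s^2z^2}$.

If $|z|>1$, use $\psi(y)=(\lfloor y\rfloor+\frac12)^2-\frac14$ and $|\lfloor z+V\rfloor+\frac12-z|\le\frac32$. These give $|\psi(z+V)-z^2|\le3|z|+2\le5|z|$, and Hoeffding's lemma applies. □

Next, we show that a nearby query can nearly predict $Y$. For $0<\theta\le1/3$, define the density

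$$f(y)=(1-\theta^2)\varphi(y)+\tfrac12\theta^2e^{-|y|}. \tag{10}$$

**Lemma 4.** *Let $V$ have density $\varphi$, and let $\lambda=1/\ln(1/\theta)$. For all $z\in\mathbb{R}$,*

$$\mathbb{E}\left(\frac{\varphi(V)}{f(z+V)}\right)^{\lambda}\le\exp(250z^2+4\theta^2).$$

*Proof.* Let $r$ denote the ratio and put $a=|z|$. We always have $r\le2e^{1+a}/\theta^2$. Since $\lambda\le1$, this gives $r^\lambda\le2e^{3+a}$, which is at most $e^{39a^2}$ for $a\ge1/3$. For $a=0$, use $r\le(1-\theta^2)^{-1}\le e^{2\theta^2}$.

Now let $0<a<1/3$, and let $\mathcal E$ be the event $|V|\le1-2a$. Its complement has probability $4a^2$. As $r^\lambda\le60$, the complement contributes at most $240a^2$.

On $\mathcal E$, put $x=\varphi(z+V)/\varphi(V)-1$. Then $|x|\le a/\varphi(V)\le1/2$. By concavity of $t\mapsto t^\lambda$,

$$(1-\theta^2)r^\lambda\le(1+x)^{-\lambda}\le1+\lambda\left(\frac1{1+x}-1\right)\le1-\lambda x+2\lambda x^2.$$

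The interval defining $\mathcal E$, shifted by $z$, contains $[-1+3a,1-3a]$. Hence

$$\mathbb{E}[x\mathbf 1_{\mathcal E}]\ge(1-9a^2)-(1-4a^2)=-5a^2.$$

Also,

$$\mathbb{E}[x^2\mathbf 1_{\mathcal E}]\le a^2\int_{-1+2a}^{1-2a}\frac{dv}{\varphi(v)}\le2a^2\ln\frac1a\le2a^2\ln\frac1\theta+\theta^2,$$

where the last step uses $\ln(\theta^2/a^2)\le\theta^2/a^2$. Altogether,

$$\mathbb{E}r^\lambda\le240a^2+\frac{1+9a^2+2\theta^2}{1-\theta^2}\le\exp(250a^2+4\theta^2).\qquad\square$$

### 4.2. The Triangular Code

We now store $Y$ in a form that nearby queries can decode. We use the Poisson functional representation (Li & El Gamal, 2018) together with hashing against the decoder's side information (Braverman & Rao, 2011; see also Li & Anantharam, 2021). Correlated sampling of compactly supported noise also underlies the rounding scheme of Kindler et al. (2008).

**Lemma 5.** *Let $\delta\le1/e$ and $H\ge u:=\ln(1/\delta)$. There is a random map $h:\mathbb{R}^d\to\{0,1\}^K$ with $K=O(H\ln(2+d/H))$, and a decoder that sees $(h(o),q,\omega)$, with the following property. For each $o$, the seed defines a point $Y=o+V$, where $V$ has independent triangular coordinates, and for each $q$:*

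- *with probability at least $1-\delta$, the decoder returns $Y$ or the symbol $\bot$;*
- *if $\|o-q\|_2^2\le H$, it returns $Y$ with probability at least $1-3\delta$.*

*Proof.* Set

$$\theta^2=\frac H{9H+d},\qquad L=(254H+u)\ln\frac1\theta+u,\qquad K=\left\lceil\frac{L+u}{\ln2}\right\rceil.$$

The seed is a unit-rate Poisson process on $\mathbb{R}^d\times(0,\infty)$. Each of its points $(y,s)$ carries an independent uniform $K$-bit tag. Define the probability densities

$$P_o(y)=\prod_i\varphi(y_i-o_i),\qquad Q_q(y)=\prod_if(y_i-q_i).$$

Among the points with $P_o(y)>0$, the encoder selects the one that minimizes $s/P_o(y)$. Let $Y$ be its location, $E$ the minimum value, and $h(o)$ its tag. The pairs $(y,s/P_o(y))$ form a Poisson process with intensity $P_o(y)\,dy\,ds$. So $Y$ has density $P_o$, and $E$ is a standard exponential variable.

The decoder lists the points with $s\le e^LQ_q(y)$. If exactly one has tag $h(o)$, it returns the location of that point. Otherwise it returns $\bot$. The list has expected size $e^L$, and the tags are independent of the points. Thus a listed point other than the selected one has tag $h(o)$ with probability at most $e^L2^{-K}\le\delta$. This proves the first claim.

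The selected point is listed exactly when $\ln E+\ln(P_o(Y)/Q_q(Y))\le L$. Suppose $\|o-q\|_2^2\le H$. Since $d\theta^2\le H$, Lemma 4 gives

$$\mathbb{E}\big(P_o(Y)/Q_q(Y)\big)^\lambda\le e^{254H}.$$

By Markov's inequality, $\ln(P_o(Y)/Q_q(Y))>L-u$ has probability at most $\delta$. Also $\Pr[\ln E>u]\le\delta$. A union bound proves the second claim. □

Lemmas 3 and 5 combine into an estimator that allows arbitrary signed weights.

**Lemma 6.** *Let $0<\alpha\le1$, $\delta\le1/e$ and $H=\alpha^{-1}\ln(1/\delta)$. There is a code with $O(H\ln(2+d/H))$ bits per object such that, for any fixed $o,q,w\in\mathbb{R}^d$, the following holds with probability at least $1-5\delta$. Either the decoder returns $\bot$ and $\|o-q\|_2>1$, or it returns a number $\hat d$ with*

$$|\hat d-d_w(o,q)|\le8\sqrt{\alpha\sum_iw_i^2(o_i-q_i)^2}+2\alpha\|w\|_\infty. \tag{11}$$

*Proof.* Apply Lemma 5 to $\sqrt H\,o$ and $\sqrt H\,q$. If a point is decoded, evaluate (9) with the scaled query and divide by $H$.

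We may assume $w\ne0$. Put $z=\sqrt H(o-q)$, $v=\sum_iw_i^2z_i^2$ and $u=\ln(1/\delta)$. For $0<s\le1/(2\|w\|_\infty)$, Lemma 3 and Markov's inequality give

$$\Big|\sum_iw_i\big(\psi(z_i+V_i)-z_i^2\big)\Big|\le\frac us+13sv$$

with probability at least $1-2\delta$. With $s=\min\{\sqrt{u/(13v)},\,1/(2\|w\|_\infty)\}$, the right side is at most $8\sqrt{uv}+2u\|w\|_\infty$. Dividing by $H$ gives (11). Decoding adds at most $3\delta$ to the failure probability. □

**Theorem 3.** *For $\kappa\ge1$ and $0<\varepsilon\le1$, there is a code for $(c,\kappa)$-NNS over $\mathbb{R}^d$ with $O(k\ln(2+d/k))$ bits per object.*

*Proof.* Use Lemma 6 with $\alpha=\varepsilon^2/(1600\kappa)$ and $\delta=1/(15n)$, so that $H=\Theta(k)$. With probability at least $2/3$, its conclusion holds for all objects. For $w\in[1,\kappa]^d$,

$$\|o-q\|_2^2\le d_w(o,q),\qquad\sum_iw_i^2(o_i-q_i)^2\le\kappa\,d_w(o,q). \tag{12}$$

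So the error in (11) is at most $\frac\varepsilon5\sqrt{d_w(o,q)}+\frac\varepsilon{800}$.

An object with $d_w\le1$ is therefore decoded and has $\hat d\le1+\varepsilon/4$. An object with $d_w\ge1+\varepsilon$ yields either $\bot$ or

$$\hat d\ge(1+\varepsilon)(1-\varepsilon/5)-\varepsilon/800\ge1+\varepsilon/2.$$

It suffices to return any object with $\hat d\le1+\varepsilon/4$. □

### 4.3. A Linear Sketch

We next match Theorem 2. The construction combines precision sampling (Andoni et al., 2011) with level-by-level detection (Indyk & Woodruff, 2005). Its dimension is what one expects from the samplers of Jayaram & Woodruff (2018). We include a direct proof for real inputs.

**Lemma 7.** *Let $G\in\mathbb{R}^{m\times d}$ have independent standard Gaussian entries, and fix $x\in\mathbb{R}^d$ and $\sigma>0$. From $(G,Gx,\sigma)$ one can generate a vector whose distribution is within total variation distance $\sqrt{2\zeta}+\zeta$ of $\mathcal N(x,\sigma^2I)$, where $\zeta=\|x\|_2^2/(m\sigma^2)$.*

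*Proof.* Let $s=\|Gx\|_2/m$. If $s<\sigma$, output $G^TGx/m$ plus independent $\mathcal N(0,(\sigma^2-s^2)I)$ noise. Otherwise output 0.

The case $x=0$ is exact. For $x\ne0$, condition on $g=Gx/\|x\|_2$, which is independent of the restriction of $G$ to $x^\perp$. If $s<\sigma$, the component of the output in $x^\perp$ has exactly the desired distribution. The component along $x$ is independent of it and has distribution $\mathcal N(\|x\|_2\|g\|_2^2/m,\,\sigma^2-s^2)$.

Raising this variance to $\sigma^2$ costs at most $1-\sqrt{1-s^2/\sigma^2}\le s^2/\sigma^2$ in total variation, by comparing densities. Correcting the mean then costs at most $\|x\|_2\,\big|\|g\|_2^2/m-1\big|/\sigma$. The sum of these two costs is also a valid bound when $s\ge\sigma$, and its expectation is at most $\zeta+\sqrt{2\zeta}$. □

**Theorem 4.** *For $\kappa\ge1$ and $0<\varepsilon\le1$, there is a linear sketch for $(c,\kappa)$-NNS with $m=O(k\ln^2d)$. It is built and queried with $\mathrm{poly}(n,d,m)$ arithmetic and sampling operations.*

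*Proof.* By linearity, the query algorithm has the sketch of $z=o-q$ for every object $o$. It suffices to estimate $d_w(o,q)$ within a factor $1\pm\varepsilon/3$ with probability $0.9$, using $O(\kappa\varepsilon^{-2}\ln^2d)$ rows. We then take medians of $O(\ln n)$ independent copies and return the object with the smallest estimate.

*Sketch.* A constant number of Gaussian rows gives a number $\nu$ with $\|z\|_2^2\le\nu\le2\|z\|_2^2$ with probability $0.99$. These rows also detect $z=0$, so assume $z\ne0$.

Let $J=\lceil\log_4d\rceil$. Draw independent levels $L_i\in\{0,\dots,J\}$ with $\Pr[L_i\ge j]=4^{-j}$, and put $x_i=2^{L_i}z_i$. Since $\mathbb{E}4^{L_i}\le J+1$, we have $\|x\|_2^2\le100(J+1)\|z\|_2^2$ with probability $0.99$. The rest of the sketch is $G_1x,G_2x,G_3x$, for independent Gaussian matrices with $m_0$ rows each.

Apply Lemma 7 three times with $\sigma^2=10^7(J+1)\nu/m_0$. When the two preceding events hold, each application has error at most $0.01$. At a total cost of $0.05$ in probability, we may thus assume that, given $(L,\nu)$, the outputs are exactly independent $\mathcal N(x,\sigma^2I)$ vectors. Put $t_j=2^{-j}\sigma$. Dividing coordinate $i$ by $2^{L_i}$ gives three independent observations $Y_i,Y_i',Y_i''\sim\mathcal N(z_i,t_{L_i}^2)$.

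*Estimator.* Set $Y_{i,L_i}=Y_i$. For $j<L_i$, obtain $Y_{i,j}$ from $Y_{i,j+1}$ by adding fresh $\mathcal N(0,t_j^2-t_{j+1}^2)$ noise. Equivalently, $Y_{i,j}=z_i+W_i(t_j^2)$ for all $0\le j\le J$, where the $W_i$ are independent Brownian motions, independent of $L$, and only the terms with $j\le L_i$ are visible.

Let $\tau^2=8\ln(200d(J+1))$. Let $T_i$ be the first $j$ with $|Y_{i,j}|>\tau t_j$, or $\infty$ if there is none. The estimate is $\sum_iw_iX_i$, where

$$X_i=\begin{cases}4^{T_i}Y_i'Y_i''&\text{if }T_i\le L_i,\\0&\text{otherwise.}\end{cases}$$

*Analysis.* With probability $0.98$, $\nu$ lies in the stated range and $|W_i(t_j^2)|\le\tau t_j/2$ for all $i,j$. Fix such $\nu$ and paths. The $T_i$ are now constants, and the $X_i$ are independent. If $T_i<\infty$, then $\mathbb{E}X_i=z_i^2$ and $|z_i|\ge\tau t_{T_i}/2\ge t_{T_i}$. There are three cases.

- If $T_i=0$, then $\mathrm{Var}\,X_i\le2z_i^2\sigma^2+\sigma^4\le3\sigma^2z_i^2$.
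- If $1\le T_i\le J$, then $|z_i|\le\frac32\tau t_{T_i-1}=3\tau t_{T_i}$. Hence $\mathbb{E}X_i^2\le4^{T_i}\cdot4z_i^4\le36\tau^2\sigma^2z_i^2$.
- If $T_i=\infty$, then $X_i=0$ and $z_i^2\le\frac94\tau^2t_J^2\le3\tau^2\sigma^2/d$.

By Chebyshev's inequality and (12), with probability $0.99$ the error is at most

$$60\sqrt{\tau^2\sigma^2\kappa\,d_w(o,q)}+3\kappa\tau^2\sigma^2.$$

Since $\tau^2\sigma^2=O(d_w(o,q)\ln^2d/m_0)$, a suitable $m_0=O(\kappa\varepsilon^{-2}\ln^2d)$ makes this at most $\varepsilon\,d_w(o,q)/3$. The total failure probability is at most $0.08$. □

### 4.4. The Cost of Weight-Obliviousness

Theorems 1–4 give the following conclusion.

**Corollary 1.** *In Setting A with $d\ge Ck$, the optimal number of bits per object is $\Theta(k\ln(d/k))$, both for codes and for arbitrary indexes. If also $d\ge k^2$, the optimal dimension of a linear sketch is $\Theta(k\ln^2d)$.*

The dependence on $d$ ends abruptly at $c=\kappa$.

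**Corollary 2.** *Fix $c,\kappa>1$, and let $d\ge C\ln^2n$ for a large constant $C=C(c,\kappa)$.*

- *If $c<\kappa$, the optimal index has $\Theta(\ln n\ln d)$ bits per object, and the optimal linear sketch has $\Theta(\ln n\ln^2d)$ dimensions.*
- *If $c>\kappa$, then $O(\ln n)$ bits per object suffice, and so do $O(\ln n)$ dimensions.*

*Proof.* For $c<\kappa$, we have $k=\Theta(\ln n)$ and $\ln(d/k)=\Theta(\ln d)$. Apply Theorems 1 and 2 in Setting B, and Theorems 3 and 4 with approximation $\min\{c,2\}$.

For $c>\kappa$, it is enough to distinguish $\|o-q\|_2^2\le1$ from $\|o-q\|_2^2>c/\kappa$. This takes $O(\ln n)$ Gaussian projections (Johnson & Lindenstrauss, 1984) or $O(\ln n)$ bits (Kushilevitz et al., 2000). □

## 5. Conclusion

We have determined, up to a constant factor, the size of a fixed-radius weight-oblivious index for weights in $[1,\kappa]$, when $\kappa\ge2$, $\varepsilon\le1/10$ and $d\ge Ck$. Ranking by a data-independent query signature needs $\Omega(d)$ bits. If the query is kept intact, $\Theta(k\ln(d/k))$ bits per object are optimal, while linear maps need $\Omega(k\ln^2(d/k))$ real numbers. Whether a data-independent code of optimal length can be encoded and decoded in polynomial time remains open.
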